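# Nonparametric Demand without Price Instruments: Identification and Root-$n$ Inference on Elasticities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that price elasticities in the nonparametric model of differentiated products demand can be identified from market-level data with no valid price instrument and no knowledge of firm conduct. We use one exogenous characteristic per product, the Slutsky symmetry implied by random utility, and a relevance condition that invalid instruments can satisfy. Identification then follows from a condition that can be verified from the data distribution. Our main theorem settles the case in which, unknown to the researcher, the data come from a mixed logit Bertrand oligopoly with at least three products and bounded random coefficients: elasticities are identified if and only if demand is not the plain logit.

The identification formula is local and involves no integral equation. We use it to construct a debiased estimator of weighted average elasticities that is root-$n$ asymptotically normal without completeness or any restriction on ill-posedness.

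## 1. Introduction

The nonparametric demand model of Berry and Haile (2014) has $2J$ endogenous variables, the shares and prices of $J$ products. It is identified with $2J$ instruments: an exogenous characteristic and a price instrument, such as a cost shifter, for each product. Inverse demand then solves a nonparametric instrumental variables (NPIV) problem. Bakhitov (2026) treats the average price elasticity as a nonlinear functional of that solution and develops debiased inference for it.

His analysis meets two obstacles. The first is statistical. The NPIV estimator must converge faster than $n^{-1/4}$ in mean square, and under severe ill-posedness even quadratic functionals have logarithmic minimax rates (Breunig and Chen, 2022). The second is more basic. His scanner data contain no cost shifters, and prices in other markets (Hausman instruments) are strong predictors but appear to be invalid. He therefore instruments with product characteristics alone, as is common in applied work. This raises the question of whether nonparametric elasticities can be learned at all without a valid price instrument.

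We show that they can, in two steps. Exogenous characteristics shift demand and move the equilibrium along the supply relation. This determines inverse demand up to adding an unknown function of the supply shocks, which is the nonparametric form of the textbook confusion between demand and supply. Demand, however, has a property that supply usually lacks: its cross-derivatives are symmetric. Requiring the contaminated equation to remain symmetric along a surface of constant costs gives a continuum of equations in only $J^2$ unknowns.

Our main result, Theorem 3, solves these equations for the model of Berry, Levinsohn and Pakes (1995) with price entering utility linearly. The mixing distribution is arbitrary with compact support, and ownership is arbitrary with at least two firms and three products. *Any* heterogeneity in the random coefficients identifies all own- and cross-price elasticities. Only the plain logit fails, and it fails by exactly one scalar. Identification is within the nonparametric model, so the researcher does not use the logit form, the ownership structure or the pricing game. Theorem 4 gives root-$n$ inference, with a Riesz representer whose existence is proved.

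These results use assumptions that NPIV does not. The characteristics must vary continuously, be excluded from supply, and be independent of the shocks, not merely mean independent. Smoothness and a relevance condition replace completeness. Demand and cost shocks may be arbitrarily dependent, and no large support is needed.

This paper relates to three strands of literature. The first seeks to reduce the $2J$ instrument requirement. Berry and Haile (2024) use micro data to dispense with instruments for shares, and Borusyak, Chen, Hull and Lei (2026) dispense with exogenous characteristics. Both retain valid price instruments, as does the control function approach of Fuertes-Pina (2026). MacKay and Miller (2025) avoid them by combining functional form, known conduct and a covariance restriction on the shocks. Nevo and Rosen (2012) obtain bounds from invalid instruments in linear models. To our knowledge, ours is the first nonparametric point identification result for this model that needs neither valid price instruments nor such restrictions.

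The second strand studies nonparametric simultaneous equations. Our first step adapts the log-density identity of Matzkin (2008, 2015) and Berry and Haile (2018), and its least squares implementation follows Matzkin (2015). Their results recover an equation using shifters excluded from it, whereas here every exogenous shifter enters demand. The use of variables that change the distribution of the shocks recalls Rigobon (2003) and Hyvärinen, Sasaki and Turner (2019), who restrict the dependence between shocks. That nonlinearity can replace exclusion restrictions is a classical idea (Fisher, 1966).

The third strand exploits the symmetry of demand (McFadden, 1981). Allen and Rehbeck (2019) use it to identify utility indices with exogenous regressors, and Monardo (2026) maintains it in instrumental variables estimation. We use it to resolve simultaneity.

Section 2 presents the model. Section 3 gives the general identification results, and Section 4 the main theorem. Section 5 develops inference, and Section 6 concludes. Proofs are in the Appendix.

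**Notation:** Smooth means infinitely differentiable, and analytic means real analytic. The open simplex is $\Delta=\{s\in\mathbb R^J:s_j>0,\ \sum_js_j<1\}$. For a map $g(s,p)$ into $\mathbb R^J$, we write $Dg=(g_s,g_p)$ for its $J\times2J$ Jacobian. A prime denotes a transpose, or the derivative of a function of one variable.

## 2. Demand without price instruments

### 2.1. Model

For each market we observe $W=(y,x,z)$. Here $y=(s,p)$ collects the shares and prices of $J\ge2$ products, $x\in\mathbb R^J$ contains one characteristic per product, and $z$ is an optional vector of auxiliary variables. Other characteristics are held fixed and may affect demand and supply in any way. Equilibrium satisfies

$$g(y)=x+\xi,\qquad h(y)=c, \tag{1}$$

where $\xi,c\in\mathbb R^J$ are unobserved.

The first equation inverts demand $s=\sigma(\delta,p)$ in the index $\delta=x+\xi$. The second is a supply relation. In standard oligopoly models the first-order conditions express marginal costs as a function of shares and prices (Berry and Haile, 2014), so $c$ may be read as the vector of marginal costs. Both $g$ and $h$ are unknown.

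**Assumption 1.** *Equation (1) holds, and $y$ lies almost surely in an open set $\mathcal Y\subset\Delta\times\mathbb R^J$ on which $r=(g,h)$ is smooth and one-to-one with nonsingular Jacobian.*

The set $\mathcal Y$ need not be large or connected. The assumption thus accommodates small supports and piecewise smooth selection among multiple equilibria.

**Assumption 2.** *The vector $(x,z)$ takes values in an open set, on which it has a smooth positive density. Given $(x,z)$, the shocks have a density $q(\xi,c\mid z)$ that does not depend on $x$ and is smooth in all its arguments.*

The variable $z$ may be correlated with $\xi$ in any way, so it is not a valid instrument.

**Assumption 3.** *On $\mathcal Y$, $g_s$ is symmetric positive definite and $g_pg_s'$ is symmetric.*

Since $\sigma_\delta=g_s^{-1}$ and $\sigma_p=-g_s^{-1}g_p$, this says that both Jacobians of demand are symmetric. Given smoothness and invertibility, it follows from the utility specification in Bakhitov (2026),

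$$u_{ij}=\delta_j+\eta_{ij}-\alpha_ip_j+\epsilon_{ij},$$

where $\eta_{ij}$ collects random tastes for the other characteristics. Whatever the distribution of $(\alpha_i,\eta_i,\epsilon_i)$, the choice probabilities given $\alpha_i$ are the gradient of a convex function of $\delta-\alpha_ip$.

The objects of interest are the elasticities

$$\varepsilon_{jk}(y)=-\frac{p_k}{s_j}\left[g_s^{-1}g_p\right]_{jk}. \tag{2}$$

We call $(\mathcal Y,g,h,q)$ a *structure*. Two structures are *equivalent* if they imply the same distribution of $W$.

### 2.2. Failure of the NPIV moment condition

With only $x$ available as an instrument, NPIV uses the restriction $\mathbb E[g(y)-x\mid x]=0$. If $c$ is integrable, then $g+K(h-\mathbb Ec)$ satisfies the same restriction for every $J\times J$ matrix $K$. Completeness therefore fails.

Pooling products by permutation symmetry does not repair this, because $K=\rho I$ preserves that symmetry when supply is also exchangeable. Identification must come from restrictions that the moment condition discards.

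## 3. Identification

### 3.1. What demand shifters reveal

By a change of variables, the conditional density of $y$ on $\mathcal Y$ is

$$f_0(y\mid x,z)=q\big(g(y)-x,\,h(y)\mid z\big)\,|\det Dr(y)|. \tag{3}$$

We call $y\in\mathcal Y$ *relevant* if the vectors $\nabla_y\log f_0(y\mid x,z)$, as $(x,z)$ ranges over the points with $f_0(y\mid x,z)>0$, do not lie in an affine hyperplane of $\mathbb R^{2J}$. This is a condition on observables, and the relevant points form an open set.

**Proposition 1.** *Suppose Assumptions 1–2 hold. In each of the following cases, every $y\in\mathcal Y$ with $f_0(y\mid x,z)>0$ for some $(x,z)$ is relevant.*

*(i) Invalid instruments. We have $(\xi,c)=(B_\xi(z),B_c(z))+U$, where $B_\xi,B_c$ are smooth and $DB_c$ has rank $J$. The vector $U$ is independent of $(x,z)$, and its log density has a nonsingular Hessian wherever it is finite.*

*(ii) Hausman instruments. The vector $z=(y^*,x^*)$ comes from a second market satisfying Assumption 1. The shocks $(\xi,c,\xi^*,c^*)$ are nondegenerate Gaussian and independent of $(x,x^*)$, and $\operatorname{Cov}(c,(\xi^*,c^*))$ has rank $J$.*

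*(iii) No auxiliary variable. Given $c$, the $\xi_j$ are independent and normal, with smooth means and smooth variances $\varsigma_j(c_j)>0$ whose derivatives do not vanish.*

Cases (i) and (ii) require a first stage but no exclusion from the demand shocks. Case (iii) shows that $x$ alone can suffice.

Let $V(y)=(v_1,\dots,v_J)$ consist of the first $J$ columns of $Dr(y)^{-1}$, so that $Dg\,V=I$ and $Dh\,V=0$. The column $v_k$ is the equilibrium response of $y$ to $\delta_k$ at fixed $c$.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) There is a vector $e(y)$ such that, wherever $f_0>0$,*

$$\nabla_x\log f_0(y\mid x,z)+V(y)'\nabla_y\log f_0(y\mid x,z)=e(y). \tag{4}$$

*At a relevant point $y$ these equations determine $V(y)$. Every equivalent structure that satisfies Assumptions 1–2 and is defined at $y$ has $\tilde g=g+\kappa\circ h$ near $y$, for some smooth $\kappa$.*

*(ii) Conversely, for every smooth $\kappa:\mathbb R^J\to\mathbb R^J$, the pair $(g+\kappa\circ h,\,h)$ defines an equivalent structure satisfying Assumptions 1–2.*

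### 3.2. What symmetry adds

For a $J\times2J$ matrix $G=(G_s,G_p)$, let

$$\mathcal S(G)=\big(G_s-G_s',\ \ G_pG_s'-G_sG_p'\big).$$

Assumption 3 gives $\mathcal S(Dg)=0$. A competing inverse demand has Jacobian $Dg+K\,Dh$ with $K=D\kappa(c)$, and this matrix is constant on each *cost surface* $\{h=c\}$. We can therefore differentiate the symmetry restriction along the surface without introducing new unknowns.

In the coordinates $(\delta,c)=r(y)$, and holding $K$ fixed, define for each multi-index $\beta$

$$S_\beta(y,K)=\partial_\delta^\beta\,\mathcal S(Dg+K\,Dh). \tag{5}$$

These are polynomials in $K$ of degree at most two that vanish at $K=0$. We call $y$ *rigid of order $R$* if $K=0$ is the only common zero of $S_\beta(y,\cdot)$, $|\beta|\le R$, and also the only common zero of their linear parts.

To state this condition in terms of observables, define operators on functions $\Phi(y,G)$ by

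$$(\mathcal L_k\Phi)(y,G)=\frac{d}{dt}\Phi\big(y+tv_k(y),\ G-tG\,Dv_k(y)\big)\Big|_{t=0},$$

and put $\mathcal L^\beta=\mathcal L_1^{\beta_1}\cdots\mathcal L_J^{\beta_J}$. Consider the equations in $G$

$$GV(y)-I=0,\qquad(\mathcal L^\beta\mathcal S)(y,G)=0\quad(|\beta|\le R). \tag{6}$$

Their coefficients depend only on $V$ and its derivatives up to order $R$ at $y$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $y$ is relevant. Then $Dg(y)$ solves (6). The point $y$ is rigid of order $R$ if and only if this solution is unique and the Jacobian of (6) in $G$ has full column rank there. In that case every equivalent structure that satisfies Assumptions 1–3 and is defined at $y$ has $D\tilde g(y)=Dg(y)$, and hence the same elasticities at $y$.*

## 4. Mixed logit oligopoly

We now ask whether standard models are rigid. Let demand be

$$\sigma_j(\delta,p)=\int\frac{\exp(\delta_j+\eta_j-\alpha p_j)}{1+\sum_l\exp(\delta_l+\eta_l-\alpha p_l)}\,dF(\alpha,\eta). \tag{7}$$

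Products are partitioned among firms, and $O(j)$ is the set of products sold by the owner of $j$. Marginal costs $c$ do not depend on output, and prices satisfy the Bertrand conditions

$$s_j+\sum_{l\in O(j)}(p_l-c_l)\frac{\partial\sigma_l}{\partial p_j}=0,\qquad j=1,\dots,J. \tag{8}$$

Equations (7)–(8) define $g$ and $h$, and Assumption 3 holds. They describe the data generating process only. Competing structures are restricted by Assumptions 1–3 alone.

**Theorem 3.** *Let the data be generated by (7)–(8) with $J\ge3$, at least two firms, and $F$ compactly supported in $(0,\infty)\times\mathbb R^J$. Suppose Assumptions 1–2 hold and $y$ is relevant almost surely. Then elasticities are identified if and only if $F$ is not a point mass. More precisely:*

*(i) If $F$ is not a point mass, there are an integer $R$ and a relatively closed null set $\mathcal N\subset\Delta\times\mathbb R^J$ such that every $y\in\mathcal Y\setminus\mathcal N$ is rigid of order $R$. Every equivalent structure satisfying Assumptions 1–3 has the same own- and cross-price elasticities almost surely.*

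*(ii) If $F$ is a point mass, then for each $\rho\in[0,\alpha)$ the pair $(g-\rho h,h)$ defines an equivalent structure satisfying Assumptions 1–3. Its elasticities tend to zero as $\rho\uparrow\alpha$. Near a relevant point, every equivalent inverse demand satisfying these assumptions equals $g-\rho h$ plus a constant, for some scalar $\rho$.*

The reason is easiest to see when $\alpha$ is constant. Then $h=p-\mu(s)$, where $\mu$ is the vector of markups, and symmetry forces $K$ to be a multiple of the identity. Logit markups form a gradient in $s$, so a multiple of supply can be added to demand without breaking symmetry. With any heterogeneity in $\eta$, the effect of one firm's share on a rival's markup differs from the reverse effect, and the addition becomes detectable.

The proof studies the model near the boundary of the simplex, but the data need not come from there. Analyticity carries rigidity to almost every point, and Theorem 2 uses the data only near that point.

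## 5. Inference on average elasticities

Given i.i.d. observations $W_1,\dots,W_n$ and a known weight $\omega$, we estimate

$$\theta_0=\mathbb E[\omega(y)\varepsilon_{jk}(y)].$$

In case (ii) of Proposition 1, an observation is a pair of markets.

### 5.1. Orthogonal moment condition

Fix an order $R$, a compact set $\mathcal G$ of $J\times 2J$ matrices, and a smooth function $\pi(y,x,z)\ge0$ with compact support $\mathcal W$. A candidate conditional density $f$ is converted into an elasticity as follows.

1. Obtain $V_f(y)$ by minimizing $\int\pi\,\|\nabla_x\log f+V'\nabla_y\log f-e\|^2\,dx\,dz$ over $(V,e)$.
2. Obtain $G_f(y)$ by minimizing over $\mathcal G$ the sum of squares of the left sides of (6), with $V_f$ in place of $V$.
3. Let $m(y,f)$ be $\omega(y)$ times (2), with $G_f(y)$ in place of $Dg(y)$. Set it to zero if a step is undefined.

**Assumption 4.** *(i) The weight $\omega$ is smooth with compact support $\mathcal C\subset\mathcal Y$, and the marginal density $f_y$ of $y$ is smooth near $\mathcal C$. (ii) Every $y\in\mathcal C$ is rigid of order $R$, and $Dg(y)$ is interior to $\mathcal G$. (iii) On $\mathcal W$ we have $y\in\mathcal Y$ and the density of $W$ is positive. At $f=f_0$, the Gram matrix in Step 1 is nonsingular for all $y\in\mathcal C$.*

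By compactness, a function $\pi$ satisfying (iii) exists whenever all points of $\mathcal C$ are relevant. Let $\|f\|_k$ be the supremum over $\mathcal W$ of the absolute values of the derivatives of $f$ up to order $k$.

**Lemma 1.** *Suppose Assumptions 1–4 hold. There are a constant $C$ and a smooth function $\nu_0$ supported in $\mathcal W$ such that, when $\|f-f_0\|_{R+1}$ is small enough,*

$$\sup_y|m(y,f)-m(y,f_0)|\le C\|f-f_0\|_{R+1},$$

$$\Big|\mathbb E\,m(y,f)-\theta_0-\mathbb E\!\int\nu_0(\bar y,x,z)\,(f-f_0)(\bar y\mid x,z)\,d\bar y\Big|\le C\|f-f_0\|_{R+1}^2 .$$

The Riesz representer $\nu_0$ is given explicitly in (A.5). Following Chernozhukov et al. (2022), we use the orthogonal score

$$\psi(W,f,\nu)=m(y,f)+\nu(W)-\int\nu(\bar y,x,z)f(\bar y\mid x,z)\,d\bar y .$$

### 5.2. Asymptotic normality

Split the sample into a fixed number of folds $I_\ell$ of comparable size. Estimate $(\hat f_\ell,\hat\nu_\ell)$ without fold $\ell$, and write $\hat\psi_i=\psi(W_i,\hat f_\ell,\hat\nu_\ell)$ for $i\in I_\ell$. Define

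$$\hat\theta=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad\hat\Sigma=\frac1n\sum_{i=1}^n(\hat\psi_i-\hat\theta)^2 .$$

**Assumption 5.** *For each $\ell$, $\hat\nu_\ell$ is supported in $\mathcal W$, $\|\hat f_\ell-f_0\|_{R+1}=o_p(n^{-1/4})$, and $\|\hat\nu_\ell-\nu_0\|_{L_2(W)}=O_p(n^{-1/4})$.*

These rates concern densities of observed variables. Unlike their NPIV counterparts, they can be attained under the assumptions already made.

**Theorem 4.** *Suppose Assumptions 1–4 hold. Then kernel estimators satisfying Assumption 5 exist. For any estimators satisfying it,*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma),\qquad\hat\Sigma\xrightarrow{p}\Sigma=\operatorname{Var}\psi(W,f_0,\nu_0).$$

When $\Sigma>0$, the usual Wald interval is asymptotically valid. Combining Theorems 3 and 4 gives the following.

**Corollary 1.** *Suppose the conditions of Theorem 3(i) hold and $f_y$ is smooth on $\mathcal Y$. The relevant points outside $\mathcal N$ form an open set of probability one. For every smooth $\omega$ with compact support in this set, the conclusions of Theorem 4 hold for a suitable $\pi$ and all sufficiently large $R$ and $\mathcal G$.*

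## 6. Conclusion

Valid price instruments are not necessary for nonparametric demand analysis. Given independent demand shifters and relevance, consumer theory can separate demand from supply. In the mixed logit oligopolies of Theorem 3 it does so exactly when demand is not the plain logit, and weighted average elasticities are then root-$n$ estimable.

The results have limits. They do not cover binary characteristics such as those in Bakhitov's application. The asymptotics hold $J$ fixed and are not uniform near the logit. The order $R$ is finite, but we do not bound it, and the estimator uses high derivatives of a multivariate density. Bounding $R$, designing estimators for moderate samples, and obtaining inference that is robust near the logit remain open.

## Appendix A. Proofs of results

### A.1. Identification

Write $\nabla\log q$ for the gradient in $(\xi,c)$, evaluated at $(g(y)-x,h(y))$. Differentiating (3) gives

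$$\nabla_x\log f_0=-\nabla_\xi\log q,\qquad\nabla_y\log f_0=Dr'\,\nabla\log q+\nabla_y\log|\det Dr|. \tag{A.1}$$

#### Proof of Proposition 1

By (A.1), $y$ is relevant if no nonzero $a=(a_\xi,a_c)$ makes $a'\nabla\log q$ constant in $(x,z)$.

(i) The Jacobian of $\nabla\log q$ in $(x,z)$ is minus a nonsingular Hessian times $\begin{pmatrix}I&DB_\xi\\0&DB_c\end{pmatrix}$. It has rank $2J$, so $a=0$.

(ii) Regress $(\xi,c)$ on $(\xi^*,c^*)=r^*(y^*)-(x^*,0)$. The residual is nondegenerate Gaussian and independent of $(x,z)$. The coefficient matrix for $c$ has rank $J$ and $Dr^*$ is nonsingular, so (i) applies.

(iii) For fixed $c$, $a'\nabla\log q$ is a polynomial in $\xi$, and $\xi=g(y)-x$ ranges over an open set. Its quadratic part is $\sum_ja_{c,j}\varsigma_j'\xi_j^2/(2\varsigma_j^2)$, so constancy forces $a_c=0$. Its linear part is then $-\sum_ja_{\xi,j}\xi_j/\varsigma_j$, which forces $a_\xi=0$. ∎

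#### Proof of Theorem 1

(i) Since $V'Dr'=(I,0)$, equation (A.1) yields (4) with $e=V'\nabla_y\log|\det Dr|$. If another pair $(\tilde V,\tilde e)$ solves (4), then $(\tilde V-V)'\nabla_y\log f_0$ is constant in $(x,z)$, and relevance gives $\tilde V=V$.

An equivalent structure has the same continuous density near $y$. Because relevance is an open condition, it has the same $V$ near $y$. Thus $D(\tilde g-g)V=0$ there. In the coordinates $(\delta,c)$ this says $\partial_\delta(\tilde g-g)=0$, so on a small box $\tilde g-g$ is a smooth function of $c$.

(ii) Set $\tilde\xi=\xi+\kappa(c)$. The map $(\delta,c)\mapsto(\delta+\kappa(c),c)$ is a diffeomorphism with unit Jacobian determinant. The new shocks have the smooth density $q(\tilde\xi-\kappa(c),c\mid z)$, which does not depend on $x$, and the observables are unchanged. ∎

#### Proof of Theorem 2

Let $\gamma$ be any smooth map with $D\gamma\,V=I$ near $y$. Differentiating the $k$th column of this identity shows that the derivative of $D\gamma$ along $v_k$ is $-D\gamma\,Dv_k$. Since differentiation along $v_k$ is $\partial_{\delta_k}$, the chain rule and induction give

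$$\partial_\delta^\beta\,\mathcal S(D\gamma)=(\mathcal L^\beta\mathcal S)(y,D\gamma(y)). \tag{A.2}$$

The rows of $Dh$ form a basis of the left null space of $V$. Hence $K\mapsto Dg+K\,Dh$ is a bijection onto the solutions of $GV=I$. Applying (A.2) to $\gamma=g+Kh$ shows that the remaining equations in (6) become $S_\beta(y,K)=0$. This proves the first two claims.

An equivalent structure has the same $V$ near $y$, by the proof of Theorem 1, and satisfies $\mathcal S(D\tilde g)=0$. By (A.2), $D\tilde g(y)$ solves (6). Under rigidity it therefore equals $Dg(y)$. ∎

### A.2. Mixed logit oligopoly

In this subsection $E$ denotes expectation under $F$, and $\mu=p-h$. Two products are *rivals* if they have different owners. With at least two firms, the graph that joins rivals is connected. Define

$$M_j=E\,e^{\eta_j-\alpha p_j},\qquad w_j=\frac{e^{\eta_j-\alpha p_j}}{M_j},\qquad a_j=E[\alpha w_j],\qquad b_j=a_j^2+a_j',$$

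$$N_{jk}=E[w_jw_k],\qquad\varphi_{jk}=\frac{E[\alpha w_jw_k]}{N_{jk}}\qquad(j\ne k).$$

The functions $a_j,b_j$ depend only on $p_j$, and $\varphi_{jk}$ depends only on $p_j+p_k$. Since $\partial_{p_k}w_k=(a_k-\alpha)w_k$, we have $\partial_{p_k}N_{jk}=N_{jk}(a_k-\varphi_{jk})$.

**Lemma A.1.** *Write $g_j=\log s_j+\bar g_j$. The maps $\bar g$ and $h$ extend analytically to a neighborhood of each point $(s,p)$ with $s\ge0$ and $\sum_ls_l<1$. If $s_k=0$ and $j\ne k$, then $\bar g_j$ and $h_j$ are those of the market without product $k$, so they do not depend on $p_k$. At $s=0$, for rivals $j,k$,*

$$\partial_{p_j}\bar g_j=a_j,\qquad\partial_{p_j}h_j=\frac{b_j}{a_j^2},\qquad\partial_{s_k}\bar g_j=N_{jk},\qquad\partial_{s_k}h_j=\frac{N_{jk}(a_j-\varphi_{jk})}{a_j^2}.$$

*Proof.* Put $\tau_j=e^{\delta_j}M_j$ and $\Lambda=1+\sum_l\tau_lw_l$, so that $s_j=\tau_jE[w_j/\Lambda]$. By Berry (1994), at given prices each vector of positive shares summing to less than one is generated by a unique $\delta$. Applied to the products with positive shares, this shows that $\tau\mapsto s$ is a bijection from $[0,\infty)^J$ onto $\{s\ge0:\sum_ls_l<1\}$.

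Its Jacobian is nonsingular. Indeed, a row with $\tau_j=0$ is a positive multiple of the $j$th unit vector, and the block of the remaining products is $\sigma_\delta\operatorname{diag}(1/\tau)$. All expectations are analytic because $F$ has compact support. Hence $\tau(s,p)$ is analytic, and so is

$$\bar g_j=-\log M_j-\log E[w_j/\Lambda].$$

Dividing (8) by $\tau_j$ gives

$$E[w_j/\Lambda]=\mu_jE[\alpha w_j/\Lambda]-\sum_{l\in O(j)}\mu_l\tau_lE[\alpha w_jw_l/\Lambda^2].$$

This linear system is strictly diagonally dominant because $\sum_l\tau_lw_l<\Lambda$, so $\mu$ is analytic. When $\tau_k=0$, product $k$ disappears from the equations of all other products.

At $s=0$ we have $\partial\tau/\partial s=I$, $\bar g_j=-\log M_j$ and $\mu_j=1/a_j$. The first three formulas follow. For $k\notin O(j)$, differentiating the last display in $\tau_k$ at zero gives $-N_{jk}=a_j\partial_{s_k}\mu_j-N_{jk}\varphi_{jk}/a_j$, which is the fourth. ∎

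Write $\mathcal S(Dg+K\,Dh)=L(y,K)+Q(y,K)$, with $L$ linear and $Q$ homogeneous quadratic in $K$. To treat both parts of rigidity together, we study $L+\lambda Q=0$ for $\lambda\in\{0,1\}$. We allow $K$ to be complex.

**Lemma A.2.** *Suppose $L+\lambda Q=0$ at $(s,p(s))$ for all small $s>0$, where $p(s)\to p^\circ$ as $s\to0$ and $b_j(p_j^\circ)\ne0$ for all $j$. Then $K$ is diagonal. With $u_j=K_{jj}/a_j^2$ and all functions evaluated at $p^\circ$, any rivals $j,k$ satisfy*

$$u_j(a_j-\varphi_{jk})=u_k(a_k-\varphi_{jk})=:t, \tag{A.3}$$

$$(1+\lambda t)(u_jb_j-u_kb_k)=(u_j-u_k)\varphi_{jk}'. \tag{A.4}$$

*Proof.* Let $\gamma=g+Kh$ and $P_{jk}=\sum_l\partial_{p_l}\gamma_j\,\partial_{s_l}\gamma_k$. The second block of $\mathcal S(D\gamma)$ has entries $P_{jk}-P_{kj}$. By Lemma A.1, the only unbounded part of $D\gamma$ is $\operatorname{diag}(1/s)$. Thus, for $j\ne k$, the corresponding entry of $L+\lambda Q$ is

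$$\frac{\partial_{p_k}(Kh)_j}{s_k}-\frac{\partial_{p_j}(Kh)_k}{s_j}+O(1).$$

Multiply by $s_k$ and let $s\to0$ with $s_k/s_j\to0$. Since $h_p$ is diagonal at $s=0$, we obtain $K_{jk}b_k/a_k^2=0$. So $K$ is diagonal.

Now take rivals $j,k$ and drop the subscripts on $N$ and $\varphi$. For diagonal $K$, at $s=0$,

$$\partial_{s_k}\gamma_j=N\{1+u_j(a_j-\varphi)\},\qquad\partial_{p_j}\gamma_j=a_j+u_jb_j .$$

The first block of $\mathcal S$ is linear and gives (A.3).

For $l\ne j$, $\partial_{p_l}\gamma_j$ vanishes on $\{s_l=0\}$, so it equals $s_l$ times an analytic function. The terms of $P_{jk}$ with $l\notin\{j,k\}$ therefore tend to zero, and the term $l=k$ tends to $\partial_{p_k}\partial_{s_k}\gamma_j$. Adding the term $l=j$,

$$\frac{P_{jk}}N\to(a_j+u_jb_j)\{1+u_k(a_k-\varphi)\}+(a_k-\varphi)\{1+u_j(a_j-\varphi)\}-u_j\varphi'.$$

This limit holds for every diagonal $K$, hence separately for the linear and quadratic parts. Under (A.3) it equals

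$$(1+t)(a_j+a_k-\varphi)+u_jb_j+t\,u_jb_j-u_j\varphi',$$

and $t\,u_jb_j$ is the only quadratic term. Subtracting the same expression with $j$ and $k$ exchanged gives (A.4). ∎

**Lemma A.3.** *Suppose $\alpha$ is constant, so that $\mu$ depends only on $s$. If there are at least two firms and $D\mu$ is symmetric on $\Delta$, then $\eta$ is constant.*

*Proof.* Fix $j$ and a rival $k$. By Lemma A.1, the identity $\partial_{s_k}\mu_j=\partial_{s_j}\mu_k$ extends to the face on which only $j$ and $k$ are sold. There,

$$\alpha\mu_l=\frac{s_l}{E[s_{il}(1-s_{il})]},\qquad l\in\{j,k\},$$

where $s_{il}$ denotes an individual choice probability.

Let $s_0=1-s_j-s_k$ and $d=s_0+s_j$. We let $d\to0$, taking $k$ as the reference alternative. Put

$$\chi_0=\frac{e^{-\eta_k}}{E\,e^{-\eta_k}},\qquad\chi_j=\frac{e^{\eta_j-\eta_k}}{E\,e^{\eta_j-\eta_k}}.$$

For $l\in\{0,j\}$ we can write $s_{il}=\tau_l\chi_l/(1+\tau_0\chi_0+\tau_j\chi_j)$. As in Lemma A.1, $\tau_l/s_l$ is analytic in $(s_0,s_j)$ near the origin and equals one there. Hence $\mu_j$ is analytic near the origin, and $\partial_{s_k}\mu_j$ is bounded.

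On the other hand, $\alpha\mu_k=(1-d)/(d-H)$, where

$$H=E(s_{i0}+s_{ij})^2=E(s_0\chi_0+s_j\chi_j)^2+O(d^3)$$

is analytic in $(s_0,s_j)$. Raising $s_j$ at fixed $s_k$ lowers $s_0$ by the same amount and leaves $d$ unchanged. Along $s_j=\vartheta d$, with $\vartheta\in(0,1)$ fixed, we get

$$\alpha d\,\partial_{s_j}\mu_k\to2E[\chi_0(\chi_j-\chi_0)]+2\vartheta\,E(\chi_j-\chi_0)^2 .$$

Symmetry makes this limit zero for every $\vartheta$. Thus $\chi_j=\chi_0$ almost surely, which means that $\eta_j$ is constant. The product $j$ was arbitrary. ∎

#### Proof of Theorem 3

We prove (i) in four steps. The first two find a nonempty open set $\mathcal O\subset\Delta\times\mathbb R^J$, on which $\det Dr\ne0$, with the following property.

$(*)$ *If $y\in\mathcal O$, $\lambda\in\{0,1\}$, $K\in\mathbb C^{J\times J}$, and $\partial_\delta^\beta(L+\lambda Q)=0$ at $y$ for all $\beta$, then $K=0$.*

Two observations are used throughout. By analyticity, the hypothesis of $(*)$ implies $L+\lambda Q=0$ on any connected analytic piece of the cost surface through $y$. Also, by Lemma A.1, $\det Dr\cdot\prod_js_j\to\prod_jb_j/a_j^2$ as $s\to0$.

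*Step 1: $\alpha$ is not constant.* Let $0<\alpha_-<\alpha_+$ be the endpoints of its support. The functions $a_k$ and $\varphi_{jk}$ are means of $\alpha$ under exponential tilts, and their derivatives are minus the corresponding variances. They take values in $(\alpha_-,\alpha_+)$. With $p_j$ fixed, both tend to $\alpha_\mp$ as $p_k\to\pm\infty$, and their derivatives tend to zero.

For rivals $j,k$ define

$$C_{jk}=b_j(a_k-\varphi_{jk})-b_k(a_j-\varphi_{jk}),\qquad\Phi_{jk}=\frac{\varphi_{jk}'(a_k-a_j)-C_{jk}}{(a_j-\varphi_{jk})\,C_{jk}}.$$

As $p_k\to\pm\infty$,

$$b_k\to\alpha_\mp^2,\qquad C_{jk}\to-\alpha_\mp^2(a_j-\alpha_\mp)\ne0,\qquad\Phi_{jk}\to-\frac1{a_j-\alpha_\mp}.$$

The two limits of $\Phi_{jk}$ have opposite signs, so $\Phi_{jk}$ varies with $p_k$.

Because $J\ge3$, a product of the smallest firm has at least two rivals. Label these three products $1,2,3$. The function $\Phi_{13}$ does not involve $p_2$, so $\Phi_{12}-\Phi_{13}$ is not identically zero. Neither are $b_j$, $a_j-\varphi_{jk}$, $C_{jk}$ and $\Phi_{jk}$. All are ratios of analytic functions, so there is a nonempty open set $\mathcal P$ of price vectors on which all are finite and nonzero.

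Near a point $(0,p)$ with $p\in\mathcal P$, the matrix $h_p$ is nonsingular. By the implicit function theorem, the nearby cost surfaces are analytic graphs $p(s)$ over a small cube centered at $s=0$, with $p(0)\in\mathcal P$. Let $\mathcal O$ consist of the points of these graphs with $s>0$ and $\det Dr\ne0$.

Under the hypothesis of $(*)$, Lemma A.2 applies. Substituting (A.3) into (A.4) gives, for each pair of rivals,

$$t\,\big\{(1+\lambda t)C_{jk}-\varphi_{jk}'(a_k-a_j)\big\}=0 .$$

If $\lambda=0$, then $t=0$ because $\Phi_{jk}\ne0$. If $\lambda=1$, then $u_j\in\{0,\Phi_{jk}\}$, so $u_1\in\{0,\Phi_{12}\}\cap\{0,\Phi_{13}\}=\{0\}$. In both cases $u_1=0$. By (A.3), $u_j=0$ implies $u_k=0$ for every rival $k$ of $j$. Connectedness gives $K=0$.

*Step 2: $\alpha$ is constant and $\eta$ is not.* Now $a_j=\varphi_{jk}=\alpha$, $b_j=\alpha^2$ and $\varphi'_{jk}=0$. Every cost surface is a graph $p=c+\mu(s)$ over all of $\Delta$. Take $\mathcal O=\{\det Dr\ne0\}$.

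Under the hypothesis of $(*)$, Lemma A.2 gives $t=0$ and $u_j=u_k$ for rivals, so $K=\rho I$. The first block of $\mathcal S$ then says that $\rho\,D\mu$ is symmetric on $\Delta$. By Lemma A.3, $\rho=0$.

*Step 3: a finite order suffices.* Say that $y$ has property $(\mathrm P_R)$ if it is rigid of order $R$ when complex matrices $K$ are allowed. By Hilbert's basis theorem, the common zero set of any family of polynomials is that of a finite subfamily. So $(*)$ implies that each $y\in\mathcal O$ has $(\mathrm P_R)$ for some $R$.

*Step 4: extension to almost every point.* A subset of $\mathbb C^N$ is constructible if it is a finite Boolean combination of zero sets of polynomials. Chevalley's theorem states that coordinate projections of constructible sets are constructible.

Fix $R$. By this theorem, the coefficient arrays for which a polynomial system of given size and degree, or its linear part, has a solution $K\ne0$ form a constructible set. Hence $(\mathrm P_R)$ is determined by which of finitely many polynomials in the coefficients of $S_\beta(y,\cdot)$, $|\beta|\le R$, vanish.

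Each such polynomial is an analytic function of $y$ on the connected set $\Delta\times\mathbb R^J$, divided by a power of $\det Dr$. An analytic function on this set either vanishes identically or has a closed null zero set. It follows that, outside a closed null set $\mathcal N_R$, property $(\mathrm P_R)$ holds either everywhere or nowhere.

If it held nowhere for every $R$, Step 3 would give $\mathcal O\subset\bigcup_R\mathcal N_R$, which is impossible. Choose an $R$ for which it holds and put $\mathcal N=\mathcal N_R$.

The vector $y$ has a density. Almost surely it is relevant, lies outside $\mathcal N$, and belongs to the domain of any given equivalent structure. Theorem 2 completes the proof of (i).

For (ii), the logit model has

$$g_j=\log\frac{s_j}{1-\sum_ls_l}-\eta_j+\alpha p_j,\qquad\mu_j=\frac1{\alpha\big(1-\sum_{l\in O(j)}s_l\big)}.$$

The matrix $D\mu$ is symmetric positive semidefinite. For $\tilde g=g-\rho h$ we have $\tilde g_s=g_s+\rho D\mu$ and $\tilde g_p=(\alpha-\rho)I$, so Assumption 3 holds. Theorem 1(ii) gives equivalence, and $\tilde\sigma_p=-(\alpha-\rho)(g_s+\rho D\mu)^{-1}\to0$ as $\rho\uparrow\alpha$.

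Conversely, near a relevant point any equivalent inverse demand is $g+\kappa\circ h$. The matrix $K=D\kappa(c)$ solves $L+Q=0$ on an open piece of the cost surface, and hence on all of it. As in Step 2, Lemma A.2 shows that $D\kappa(c)$ is a multiple of $I$. Thus $\kappa_j$ depends only on $c_j$ and $\kappa_j'(c_j)=\kappa_k'(c_k)$, so the multiple is locally constant. ∎

### A.3. Inference

#### Proof of Lemma 1

The least squares problem that defines $V_f(y)$ has regressors $(\nabla_y\log f,-1)$. Let $T(y,f)$ collect its Gram matrix, its cross-product matrix, and their $y$-derivatives up to order $R$. Then

$$T(y,f)=\int\Xi\big(y,x,z,(\partial^\beta f)_{|\beta|\le R+1}\big)\,dx\,dz,$$

where $\beta$ now indexes derivatives in $(y,x)$. The function $\Xi$ is smooth where $f>0$ and vanishes for $(y,x,z)\notin\mathcal W$.

The objective that defines $G_f(y)$ is a smooth function of $(T,G)$ wherever the Gram matrix is nonsingular. At $T=T(y,f_0)$ with $y\in\mathcal C$, Theorems 1–2 show that its unique minimizer is the interior point $Dg(y)$. The residual there is zero and its Jacobian has full column rank, so the Hessian is positive definite.

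By compactness of $\mathcal G$, minimizers for nearby $T$ are close to $Dg(y)$. By the implicit function theorem, they are unique and smooth in $T$. Thus $m(y,f)=\omega(y)\mathcal E(y,T(y,f))$, with $\mathcal E$ smooth near the compact set $\{(y,T(y,f_0)):y\in\mathcal C\}$. Moreover $m(y,f_0)=\omega(y)\varepsilon_{jk}(y)$.

Since $f_0$ is bounded away from zero on $\mathcal W$, Taylor's theorem applied to $\Xi$ and $\mathcal E$ gives, uniformly in $y$,

$$m(y,f)-m(y,f_0)=\sum_{|\beta|\le R+1}\int A_\beta\,\partial^\beta(f-f_0)\,dx\,dz+O\big(\|f-f_0\|_{R+1}^2\big).$$

Here $A_\beta=\omega\,(\nabla_T\mathcal E)'\,\partial\Xi/\partial(\partial^\beta f)$, evaluated at $f_0$, is smooth and supported in $\mathcal W\cap\{y\in\mathcal C\}$. This proves the first bound.

For the second, multiply by $f_y$, integrate over $y$, and integrate by parts. There are no boundary terms, and the bound follows with

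$$\nu_0=\frac1{f_{xz}}\sum_{|\beta|\le R+1}(-1)^{|\beta|}\,\partial^\beta\big(f_yA_\beta\big), \tag{A.5}$$

where $f_{xz}$ is the density of $(x,z)$. ∎

#### Proof of Theorem 4

Condition on the observations outside $I_\ell$, and put $\Delta_\ell(W)=\psi(W,\hat f_\ell,\hat\nu_\ell)-\psi(W,f_0,\nu_0)$. By Lemma 1,

$$\mathbb E\,\Delta_\ell=\mathbb E\!\int(\nu_0-\hat\nu_\ell)(\hat f_\ell-f_0)\,d\bar y+O_p\big(\|\hat f_\ell-f_0\|_{R+1}^2\big).$$

Because $f_0$ is bounded below on $\mathcal W$, the first term is at most $C\|\hat\nu_\ell-\nu_0\|_{L_2(W)}\|\hat f_\ell-f_0\|_0$ in absolute value. Hence $\mathbb E\,\Delta_\ell=o_p(n^{-1/2})$.

With probability approaching one, $|\hat f_\ell|\le2f_0$ on $\mathcal W$. Lemma 1 and Jensen's inequality then give $\mathbb E\,\Delta_\ell^2=o_p(1)$. Applying Chebyshev's inequality conditionally in each fold,

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(W_i,f_0,\nu_0)-\theta_0\}+o_p(1).$$

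The summands are bounded, i.i.d. and centered, so the central limit theorem applies. By Markov's inequality, $n^{-1}\sum_i\{\hat\psi_i-\psi(W_i,f_0,\nu_0)\}^2=o_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers yield $\hat\Sigma\xrightarrow{p}\Sigma$.

It remains to construct estimators satisfying Assumption 5. Let $d_W=\dim W$ and $k=2R+2$. Estimate the densities of $W$, $y$ and $(x,z)$ with a smooth compactly supported kernel of order $M>k+d_W/2$ and bandwidth $t_n=n^{-1/(2M+d_W+2k)}$. On compact sets near which a density is smooth, the uniform error in its derivatives up to order $k$ is

$$O_p\Big(t_n^M+\sqrt{\log n/(n\,t_n^{d_W+2k})}\Big)$$

(Newey and McFadden, 1994, Section 8). With our choices this is $o_p(n^{-1/4})$.

Let $\hat f_\ell$ be the ratio of the estimated densities of $W$ and $(x,z)$, and obtain $\hat\nu_\ell$ by substituting the estimates into (A.5). Both expressions are built from derivatives of order at most $k$ by smooth pointwise operations and integration over compact sets. They are therefore locally Lipschitz in those derivatives under the supremum norm, and Assumption 5 follows. ∎
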